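# Exact criteria for the existence of means of neutral-to-the-right priors and of their moments

Claude

*Autonomous unpublished manuscript*

## Summary

A neutral-to-the-right prior with positive survival function is driven by an increasing process with independent increments, and its mean is the exponential functional of that process. We obtain a necessary and sufficient condition for this mean to be finite, without assuming homogeneity, stochastic continuity or integrability. The main part of the condition is a series test, whose terms are computed recursively from the laws of the increments. When there is no fixed point of discontinuity and the jumps obey a fourth-moment bound, the test takes the form of an explicit integral. We also show that the moment of any real order $p>0$ is comparable to an explicit series, with constants that depend only on $p$. The generalised gamma and beta-Stacy priors serve as illustrations.

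*Some key words:* Bayesian nonparametrics; Exponential functional; Fractional moment; Independent increments; Integral test; Neutral-to-the-right prior distribution.

## 1. Introduction

The exponential functional

$$I=\int_0^{\infty}e^{-\xi_t}\,dt$$

of a stochastic process $\xi$ occurs in the study of perpetuities, self-similar Markov processes and random environments. For Lévy processes it is well understood; see the surveys by Bertoin & Yor (2005) and Minchev & Savov (2025). In that case $I$ is finite exactly when $\xi$ drifts to $+\infty$. Much less is known when the increments are independent but not stationary.

This is the case needed in Bayesian nonparametrics. The neutral-to-the-right priors of Doksum (1974) have distribution functions $F(t)=1-e^{-\xi_t}$, where $\xi$ is increasing with independent increments, and $I$ is the mean of $F$. Epifani et al. (2003) used this identity to give sufficient conditions for the existence of the mean and of its integer moments, and to write the $n$th moment as an $n$-fold integral. Their existence result concerns time-changed subordinators with finite expectation. For other processes they deduce existence from $E(I)<\infty$. An exact criterion is known for the Dirichlet process (Feigin & Tweedie, 1989); Lijoi & Prünster (2009) review the subject.

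Later work has not, to our knowledge, closed the gap. Salminen & Vostrikova (2018, 2019) extended the moment formula to real-valued additive processes, and derived recursions and further sufficient conditions. Damek et al. (2015) bounded moments of sums of products of independent variables from both sides, under uniform nondegeneracy assumptions on the factors. Kolb & Savov (2020) and Baguley et al. (2024) characterised the finiteness of path integrals of Lévy and Markov processes, respectively. Their general criteria ask for the existence of a suitable subset of the state space, which is not given in terms of the characteristics of the process.

In this paper both existence problems are solved for every finite-valued increasing process with independent increments. We first construct, from the medians of the increments, a deterministic function $m$ such that $I$ is finite if and only if $m(t)e^{-\xi_t}$ is bounded. This is then turned into a deterministic series test. The test is recursive, but we give a closed form for a class of processes with light-tailed jumps. Finally, we determine $E(I^p)$ up to constants for every $p>0$. Absolute continuity of the law of $I$ is not considered.

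Several known ideas enter the proofs. The reduction to boundedness uses a change of product measure as in Kakutani (1948), in a way akin to the perturbation method of Chatterjee (2019). The series test adapts the equilibrium-measure estimates of hitting probabilities; see Benjamini et al. (1995). The moment bounds start from the recursion of Carmona et al. (1997) and Salminen & Vostrikova (2019), and their form is suggested by Damek et al. (2015).

The setting is described in § 2 and the results are stated in § 3. Section 4 contains examples, one of which indicates why a closed form should not be expected in general. The proofs of the results of § 3 are collected in the Appendix.

## 2. Neutral-to-the-right priors and median survival curves

Throughout, $\xi=\{\xi_t:t\geqslant0\}$ has independent increments, $\xi_0=0$, and its paths are finite, nondecreasing and right continuous. A drift and arbitrary fixed points of discontinuity are allowed. We write

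$$S(t)=e^{-\xi_t},\qquad \Psi_t(p)=-\log E\{S(t)^p\}\quad(p>0).$$

If $\xi_t\to\infty$, then $F=1-S$ is a neutral-to-the-right random distribution function with mean $I$. Means $\int g\,dF$, with $g$ an increasing homeomorphism of $[0,\infty)$, reduce to this case by a change of time (Epifani et al., 2003, Lemma 1). By Kolmogorov's zero–one law, $I$ is either almost surely finite or almost surely infinite. In the former case we say that the mean exists.

We call $\xi$ an increasing additive process if it is also stochastically continuous and has no drift. Then

$$\Psi_t(p)=\int_0^\infty(1-e^{-px})\,\nu_t(dx)$$

for an increasing family of Lévy measures $\nu_t$. Such a process is parameterised if $\nu_t=\gamma(t)\nu$, where $\nu\ne0$ and $\gamma$ is continuous and increases from $0$ to $\infty$. In that case $\Psi_t(p)=\gamma(t)\psi(p)$, where $\psi(p)=\int(1-e^{-px})\nu(dx)$.

Let $\operatorname{med}(Z)=\sup\{z:\operatorname{pr}(Z\geqslant z)\geqslant1/2\}$, and define

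$$\mu(t,u)=\operatorname{med}\{S(u)/S(t)\}\quad(u\geqslant t),\qquad m(t)=t+\int_t^\infty\mu(t,u)\,du. \tag{1}$$

Thus $\mu(t,\cdot)$ is the pointwise median of the survival curve of an individual alive at time $t$, and $m(t)\in[t,\infty]$ is the lifetime expected under that curve. The function $\mu$ takes values in $(0,1]$, is nonincreasing in $u$ and is nondecreasing in $t$. Hence $m$ is nondecreasing.

## 3. Main results

### 3·1. Existence of the mean

If the mean exists then $tS(t)\to0$. The converse fails, as the deterministic curve $S(t)=\{1+t\log(1+t)\}^{-1}$ shows. It becomes true, in a strong form, once $t$ is replaced by $m(t)$.

**Proposition 1.** *Let $\xi$ be as in § 2. If the mean exists, then $m$ is finite and $m(t)S(t)\to0$ almost surely as $t\to\infty$. Otherwise $\limsup_{t\to\infty}m(t)S(t)=\infty$ almost surely.*

Goldie & Maller (2000) showed that a nondegenerate perpetuity with independent and identically distributed coefficients converges exactly when its terms tend to zero. Proposition 1 is a counterpart without stationarity.

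It remains to decide which alternative holds. Suppose that $m$ is finite, and put

$$T_0=0,\qquad T_j=\inf\{t\geqslant0:m(t)\geqslant e^j\}\quad(j\geqslant1),\qquad Y_j=j-\xi_{T_j},$$

$$G(i,j)=E\{\exp(-|Y_j-Y_i|)\}\quad(0\leqslant i\leqslant j).$$

Each $G(i,j)$ involves the law of a single increment. For an increasing additive process, Fourier inversion gives

$$G(i,j)=\frac1\pi\int_{-\infty}^{\infty}\exp\left\{\mathrm iu(j-i)-\int_0^\infty(1-e^{-\mathrm iux})(\nu_{T_j}-\nu_{T_i})(dx)\right\}\frac{du}{1+u^2}.$$

Starting from $H_0=0$, and with $x^+=\max(x,0)$, define

$$h_j=\left\{(1+25H_{j-1})G(0,j)-\sum_{i=1}^{j-1}h_iG(i,j)\right\}^+,\qquad H_j=h_1+\dots+h_j. \tag{2}$$

Our main result is the following.

**Proposition 2.** *Let $\xi$ be as in § 2. The mean exists if and only if the following three conditions hold:*

(a) *$m(t)<\infty$ for every $t$;*

(b) *$\operatorname{pr}(\xi_{T_j}<j)\to0$ as $j\to\infty$;*

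(c) *$\sum_{j\geqslant1}h_j<\infty$.*

Condition (c) is a Borel–Cantelli series for the visits of $Y$ to a neighbourhood of the origin. The subtraction in (2) discounts the visits that are accounted for by earlier ones. The constant $25$ may be replaced by any larger number.

*Remark 1.* The recursion need not be solved exactly. Since $G(j,j)=1$, it states that

$$\sum_{i=1}^jh_iG(i,j)\geqslant(1+25H_{j-1})G(0,j), \tag{3}$$

with equality when $h_j>0$. Assume (a) and (b). The proof shows that the mean exists if some summable nonnegative sequence satisfies (3) for all $j$. It also shows that the mean does not exist if some nonsummable nonnegative sequence satisfies the reverse inequality whenever $h_j>0$.

### 3·2. An integral test for light-tailed jumps

Consider an increasing additive process for which

$$M(t)=E(\xi_t)=\int_0^\infty x\,\nu_t(dx),\qquad V(t)=\operatorname{var}(\xi_t)=\int_0^\infty x^2\,\nu_t(dx)$$

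are finite and, for some constant $C_0$,

$$\int_0^\infty x^4(\nu_u-\nu_t)(dx)\leqslant C_0\{V(u)-V(t)\}\quad(0\leqslant t<u). \tag{4}$$

This restricts the size of the jumps, but not the way in which their intensity is spread over time. Set

$$r(t)=\int_t^\infty e^{-M(u)}\,du,\qquad \lambda(t)=\frac{\log\{r(0)/r(t)\}}{\{1+V(t)\}^{1/2}}.$$

**Proposition 3.** *Let $\xi$ be an increasing additive process with finite variances that satisfies (4). The mean exists if and only if $r(0)<\infty$ and*

$$\int_0^\infty\{1+\lambda(t)\}\,e^{-\lambda(t)^2/2}\,\frac{dV(t)}{1+V(t)}<\infty. \tag{5}$$

### 3·3. Moments of real order

We return to a general $\xi$. For $p>0$ let

$$K_p(t)=2\Psi_t(p/2)-\Psi_t(p).$$

This function is right continuous, and it is nondecreasing by independence of the increments and the Cauchy–Schwarz inequality. For an increasing additive process it equals $\int(1-e^{-px/2})^2\nu_t(dx)$. We use it to divide the time axis, by setting

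$$B_n=\{t:n\leqslant K_p(t)<n+1\},\qquad a_n=\int_{B_n}e^{-\Psi_t(p)/p}\,dt\quad(n\geqslant0).$$

**Proposition 4.** *For each $p>0$ there is a finite constant $C_p$, depending only on $p$, such that, for every $\xi$ as in § 2,*

$$C_p^{-1}\sum_{n\geqslant0}a_n^p\;\leqslant\;E(I^p)\;\leqslant\;C_p\sum_{n\geqslant0}a_n^p. \tag{6}$$

*In particular, the moment of order $p$ is finite if and only if the series converges.*

Whatever the order, only the two functions $t\mapsto\Psi_t(p)$ and $t\mapsto\Psi_t(p/2)$ are needed. The series often reduces to a single integral.

**Corollary 1.** *Suppose that $K_p(t)\to\infty$ and that $\Psi_t(p)-\theta K_p(t)$ is bounded for some $\theta>0$, as happens for every parameterised process. Then $E(I^p)<\infty$ if and only if*

$$\int_0^\infty t^{p-1}e^{-\Psi_t(p)}\,dt<\infty. \tag{7}$$

For integer $p$, the sufficient condition of Epifani et al. (2003, Proposition 4) is (7) with $\Psi_t(1)$ in place of $\Psi_t(p)$.

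## 4. Examples

### 4·1. The generalised gamma prior

Take the parameterised process with

$$\nu(dx)=\{\Gamma(1-\sigma)\}^{-1}x^{-1-\sigma}e^{-\tau x}\,dx\quad(0\leqslant\sigma<1,\ \tau>0).$$

Here $M=\kappa_1\gamma$ and $V=\kappa_2\gamma$, with $\kappa_1=\tau^{\sigma-1}$ and $\kappa_2=(1-\sigma)\tau^{\sigma-2}$. Condition (4) holds, so Proposition 3 settles the existence of the mean for every $\gamma$.

Proposition 1 of Epifani et al. (2003) requires $\gamma^{-1}(s)=O(e^{as})$ for some $a<\kappa_1$. To see what happens at the boundary, let $\gamma^{-1}(s)=\exp\{\kappa_1s-\phi(s)\}$ for large $s$, where

$$\phi(s)=\{2\kappa_2s(\log\log s+c\log\log\log s)\}^{1/2}.$$

At $t=\gamma^{-1}(s)$ we have $-\log r(t)=\phi(s)+O(\log s)$. Thus (5) amounts to the integrability of $(\log\log s)^{1/2-c}/(s\log s)$ at infinity, and the mean exists if and only if $c>3/2$. Thresholds of this kind were found by Menshikov & Wade (2006) for random walks in perturbed random environments.

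In this example every moment of positive order is infinite, by (7) and the inequality $\psi(p)<p\kappa_1$. No moment condition could therefore detect the existence of the mean.

If instead $\gamma(t)=a\log(1+t)$, then (7) shows that $E(I^p)<\infty$ exactly when $a\psi(p)>p$. The earlier sufficient condition asks for $a\psi(1)>p$.

### 4·2. The beta-Stacy process

The prior of Walker & Muliere (1997), with diffuse $\alpha$, corresponds to

$$\nu_t(dx)=\frac{dx}{1-e^{-x}}\int_0^te^{-x\beta(s)}\alpha(ds),$$

where $\beta>0$ and $\Psi_t(1)=\int_0^t\alpha(ds)/\beta(s)$ is finite and tends to infinity. Expansion of $(1-e^{-x})^{-1}$ yields, for $k\geqslant1$,

$$\int_0^\infty x^k\nu_t(dx)=\int_0^t\sum_{l\geqslant0}\frac{k!\,\alpha(ds)}{\{\beta(s)+l\}^{k+1}},\qquad \Psi_t(p)=\int_0^t\sum_{l\geqslant0}\frac{p\,\alpha(ds)}{\{\beta(s)+l\}\{\beta(s)+l+p\}}.$$

Propositions 2 and 4 apply to all such $\alpha$ and $\beta$. If $\beta\geqslant\beta_0>0$, then (4) holds with $C_0=12/\beta_0^2$, and Proposition 3 gives the criterion in closed form.

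If $\alpha$ is finite, as it is for the Dirichlet process, then

$$|\Psi_t(p)-\Psi_t(1)|\leqslant\alpha(\mathbb R^+)\sum_{l\geqslant0}\frac{|p-1|}{(l+1)(l+p)}$$

for every $p>0$, so Corollary 1 applies with $\theta=1$. The mean then has a moment of order $p>0$ if and only if the prior guess $E(F)$ has one.

### 4·3. A prior built from percolation on trees

The general problem contains percolation on trees as a special case. Take a sequence of finite rooted trees, each with at least one edge, whose edges are independently open or closed with arbitrary probabilities. Let $\pi_n$ be the probability that an open path joins the root of the $n$th tree to a leaf.

Explore the trees in succession, depth first, starting at time $1$. Rank the edges in the order in which the exploration finally leaves them. On entering the edge of rank $k$, let $\xi$ jump by $3^k$ if that edge is closed. Before entering the next edge, wait for a time $\exp(3^k/2)$ if the present edge ends in a leaf, and for a time $2^{-k}$ otherwise. The prior is proper if almost surely infinitely many edges are closed.

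Consider the wait at a leaf edge of rank $k$. The edges entered so far are those of smaller rank, whose jumps total less than $3^k/2$, and those on the path from the root, whose ranks are at least $k$. The wait therefore adds at least $1$ to $I$ if that path is open, and at most $\exp(-3^k/2)$ otherwise. By the Borel–Cantelli lemmas, the mean exists if and only if $\sum\pi_n<\infty$.

Lyons (1992) showed that $\pi_n$ is determined, up to a factor of two, by an effective conductance, which is itself computed by recursion. This suggests that the recursive form of (2) reflects the nature of the problem.

## Appendix

### Proofs

*Proof of Proposition 1.* Suppose that the mean exists. Let $Q_t=\int_t^\infty S(u)/S(t)\,du$, which is independent of the process up to time $t$. For $L>t$ put $a=\int_t^L\mu(t,u)\,du$. The variable

$$\int_t^L\mu(t,u)\,\mathbb I\{S(u)/S(t)\geqslant\mu(t,u)\}\,du$$

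is at most $\min(a,Q_t)$ and has expectation at least $a/2$. It is therefore at least $a/4$ with probability at least $1/3$. Letting $L\to\infty$ gives

$$\operatorname{pr}[Q_t\geqslant\{m(t)-t\}/4]\geqslant1/3,$$

so $m(t)<\infty$.

Given a finite subset of $[N,\infty)$, apply this bound at the first of its points at which $\{m(t)-t\}S(t)>\varepsilon$. Let the subset increase to a dense set. Since $m$ is nondecreasing and $S$ is right continuous, we obtain

$$\operatorname{pr}\Big[\sup_{t\geqslant N}\{m(t)-t\}S(t)>\varepsilon\Big]\leqslant3\operatorname{pr}\Big\{\int_N^\infty S(u)\,du>\varepsilon/4\Big\}.$$

The right-hand side tends to zero as $N\to\infty$. Also $tS(t)\to0$, because $S$ is monotone and integrable. This proves the first assertion.

The event $\{\limsup m(t)S(t)<\infty\}$ obeys the zero–one law. For the second assertion it is thus enough to show that $I<\infty$ when $m$ is finite and $mS$ is almost surely bounded.

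For $0\leqslant k\leqslant j$ write $S_k=S(2^k)$, $m_k=m(2^k)$ and $\mu_{kj}=\mu(2^k,2^j)$. By monotonicity,

$$I\leqslant1+\sum_{j\geqslant0}2^jS_j,\qquad\sum_{j\geqslant k}2^j\mu_{kj}\leqslant2m_k. \tag{A1}$$

Let $\eta_0=\xi_1$ and $\eta_k=\xi_{2^k}-\xi_{2^{k-1}}$, and let $(\eta_k')$ be an independent copy of this sequence. With $\chi(x)=\max\{-1,\min(x,1)\}$, put

$$d_k=E\{\chi(\eta_k-\eta_k')^2\},\qquad D_k=d_0+\dots+d_k,\qquad J_n=\{k:n\leqslant4D_k<n+1\}.$$

*Step 1: the sum over one block.* For $k\in J_n$, let $\sigma(k)$ be the first $j>k$ in $J_n$ with $S_j/S_k>e\mu_{kj}$, and let $\sigma(k)=\infty$ if there is none. The variables $\eta_l'-\eta_l$ are symmetric. Discarding their values outside $[-1,1]$ and using Kolmogorov's inequality, we get

$$\operatorname{pr}\Big\{\sum_{l=k+1}^j(\eta_l'-\eta_l)>1\text{ for some }j\in J_n,\ j>k\Big\}\leqslant\sum_{l\in J_n,\,l>k}d_l\leqslant\frac14.$$

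This event occurs if $\sigma(k)=j$ and $\exp(-\eta'_{k+1}-\dots-\eta_j')\leqslant\mu_{kj}$. The latter requirement is independent of $\sigma(k)$ and has probability at least $1/2$. Hence $\operatorname{pr}\{\sigma(k)<\infty\}\leqslant1/2$.

For a nonempty block, start at $\min J_n$ and iterate $\sigma$. Let $N_n$ be the number of finite indices obtained, including the first, and let $N_n=0$ for an empty block. Independence of the increments gives $\operatorname{pr}(N_n>i)\leqslant2^{-i}$, so that $E(N_n)\leqslant2$. If $k$ is one of these indices, then $S_j\leqslant eS_k\mu_{kj}$ for all $j\in J_n$ with $k\leqslant j<\sigma(k)$. By (A1),

$$\sum_{j\in J_n}2^jS_j\leqslant2eN_n\sup_{k\in J_n}m_kS_k. \tag{A2}$$

If $(D_k)$ is bounded, only finitely many blocks are nonempty, and $I<\infty$ follows.

*Step 2: boundedness implies decay.* Suppose that $D_k\to\infty$, and let $\varepsilon_k=(1+D_k)^{-2/3}$. Given both sequences, and independently for each $k$, put $\tilde\eta_k=\eta_k'$ with probability $\varepsilon_k\{\chi(\eta_k-\eta_k')\}^+$, and $\tilde\eta_k=\eta_k$ otherwise. Then $\tilde\eta_k\leqslant\eta_k$. Exchanging $\eta_k$ and $\eta_k'$ shows that, for bounded measurable $\varphi$,

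$$E\{\varphi(\tilde\eta_k)\}=E[\varphi(\eta_k)\{1+\varepsilon_k\chi(\eta_k'-\eta_k)\}].$$

The law of $\tilde\eta_k$ thus has density $y\mapsto1+\varepsilon_kE\{\chi(\eta_k'-y)\}$ with respect to the law of $\eta_k$. The second moment of this density is at most $1+\varepsilon_k^2d_k$, and

$$\sum_k\varepsilon_k^2d_k\leqslant\int_0^\infty(1+x)^{-4/3}dx<\infty.$$

The products of these densities form an $L^2$-bounded martingale. Hence the law of the sequence $(\tilde\eta_k)$ is absolutely continuous with respect to that of $(\eta_k)$. Since $m_kS_k$ is almost surely bounded, so is

$$m_k\exp(-\tilde\eta_0-\dots-\tilde\eta_k)=m_kS_ke^{\Delta_k},\qquad\Delta_k=\sum_{l\leqslant k}(\eta_l-\tilde\eta_l).$$

Now $\Delta_k\geqslant\sum_{l\leqslant k}\chi(\eta_l-\tilde\eta_l)$. These summands are independent, lie in $[0,1]$ and have expectations $\varepsilon_ld_l/2$. The sum of the expectations is at least $\varepsilon_kD_k/2$, which is asymptotic to $D_k^{1/3}/2$. By the strong law of large numbers, $\Delta_k\geqslant D_k^{1/3}/4$ eventually. Consequently

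$$m_kS_k\leqslant R\exp(-D_k^{1/3}/4)$$

for all $k$, with an almost surely finite $R$. From (A1) and (A2),

$$I\leqslant1+2eR\sum_nN_n\exp\{-(n/4)^{1/3}/4\}.$$

The last series has finite expectation, so $I<\infty$ almost surely. □

*Proof of Proposition 2.* Condition (a) is necessary by Proposition 1, so we assume it. Then each $T_j$ is finite and $T_j\to\infty$. Right continuity gives $e^{Y_j}\leqslant\sup_{t>T_j}m(t)S(t)$. Conversely, $m(t)S(t)\leqslant e^{1+Y_j}$ whenever $e^j\leqslant m(t)<e^{j+1}$. By Proposition 1, almost surely $Y_j\to-\infty$ if the mean exists, and $\limsup Y_j=\infty$ if it does not. Note that $Y_0=0$ and that $Y$ has independent increments, none greater than $1$.

*Step 1: two potential estimates.* Let $A$ be a finite set of positive integers. Put $w_i=0$ for $i\notin A$ and, working downwards through $A$,

$$w_i=\Big\{1-\sum_{j>i}w_jG(i,j)\Big\}^+.$$

Let $U_i=\sum_{j\geqslant i}w_jG(i,j)$ for $i\geqslant0$. Then $U_i\geqslant1$ for $i\in A$, and $U_i=1$ if $w_i>0$.

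Stop at the first $k\in A$ with $|Y_k|\leqslant1$. For $j\geqslant k$ we then have $e^{-|Y_j|}\geqslant e^{-1}e^{-|Y_j-Y_k|}$. As $U_k\geqslant1$,

$$U_0\geqslant e^{-1}\operatorname{pr}(|Y_k|\leqslant1\text{ for some }k\in A). \tag{A3}$$

Next fix $i\geqslant0$ and a closed interval $J$ of length one. Stop at the first $k\geqslant i$ with $w_k>0$ and $Y_k-Y_i\in J$. A visit of $Y_j-Y_i$ to $J$ at a time $j\geqslant k$ requires $|Y_j-Y_k|\leqslant1$, which has probability at most $eG(k,j)$. As $U_k=1$,

$$\sum_{j\geqslant i}w_j\operatorname{pr}(Y_j-Y_i\in J)\leqslant e\operatorname{pr}(Y_k-Y_i\in J\text{ for some }k\in A,\ k\geqslant i).$$

Summing over the intervals $\pm[l,l+1]$ with weights $e^{-l}$, we find

$$U_i\leqslant2e\sum_{l\geqslant0}e^{-l}\operatorname{pr}(|Y_k-Y_i|\leqslant l+1\text{ for some }k\in A,\ k\geqslant i)\leqslant\frac{2e^2}{e-1}<9. \tag{A4}$$

*Step 2: necessity.* If the mean exists, then $Y_j\to-\infty$, which gives (b). By (A4) and dominated convergence, there is an $N$ such that $U_0\leqslant1/50$ for every finite $A\subset[N,\infty)$. Take $A=\{j:N\leqslant j\leqslant L,\ h_j>0\}$, on which (3) is an equality. Then

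$$H_L-H_{N-1}\leqslant\sum_{i\in A}h_iU_i\leqslant\sum_{j\in A}w_j\sum_{i=1}^jh_iG(i,j)\leqslant(1+25H_L)U_0\leqslant\frac1{50}+\frac{H_L}2.$$

Hence $H_L$ is bounded in $L$, which is (c).

*Step 3: sufficiency.* Suppose that (b) and (c) hold but the mean does not exist. By (b), almost surely $Y_j\leqslant0$ infinitely often. Since $\limsup Y_j=\infty$ and upward steps are at most $1$, almost surely $Y_j\in(0,1]$ infinitely often.

Take $A=\{N,\dots,L\}$ and write $H_\infty=\sum h_j$. By (3) and (A4),

$$(1+25H_{N-1})U_0\leqslant\sum_{j\in A}w_j\sum_{i=1}^jh_iG(i,j)=\sum_{i\geqslant1}h_iU_i\leqslant9H_\infty.$$

The probability in (A3) tends to one as $L\to\infty$. Letting then $N\to\infty$ gives $1+25H_\infty\leqslant9eH_\infty$. This is impossible, because $9e<25$. □

For Proposition 3 we need a form of Kolmogorov's test (Itô & McKean, 1965, § 1.8). The classical statement assumes that $v^{-1/2}f(v)$ is monotone, so we include a proof of the version used here. Below, $C$ denotes a finite constant that may change from one occurrence to the next.

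**Lemma A1.** *Let $W$ be a standard Brownian motion and let $f:[1,\infty)\to[0,\infty)$ be nondecreasing and right continuous. Then, almost surely, $W(v)\leqslant f(v)$ for all large $v$ if and only if*

$$\int_1^\infty\{1+v^{-1/2}f(v)\}\,e^{-f(v)^2/(2v)}\,\frac{dv}v<\infty. \tag{A5}$$

*Proof.* The process $X_s=e^{-s/2}W(e^s)$ is stationary, Gaussian and Markov, with correlation $\rho=e^{-\delta/2}$ at lag $\delta$. Put $\ell(s)=e^{-s/2}f(e^s)$, so that $\ell(s-\delta)\leqslant e^{\delta/2}\ell(s)$. Let

$$\Lambda(a,b)=\int_a^bX_s^2\,\mathbb I\{X_s>\ell(s)\}\,ds.$$

Condition (A5) is equivalent to $E\{\Lambda(0,\infty)\}<\infty$.

Each of the two properties in the lemma forces $\ell(s)\to\infty$. For the first this holds because $\operatorname{pr}\{X_s>\ell(s)\}$ must tend to zero. For the second it holds because $\ell\leqslant e^{1/2}\ell(s)$ on $[s-1,s]$. We may therefore take $N$ so large that $\ell\geqslant1$ on $[N-1,\infty)$.

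Assume (A5). In a finite subset of $[N,\infty)$, let $u$ be the last point with $X_u>\ell(u)$, and condition on $u$ and on $X_u=x$. Then $X_{u-\delta}$ is normal with mean $\rho x$ and variance $1-\rho^2$. For $0<\delta\leqslant x^{-2}$, the level $e^{\delta/2}x$ lies less than two standard deviations above this mean, and it exceeds both $x$ and $\ell(u-\delta)$. The conditional expectation of $\Lambda(u-x^{-2},u)$ is thus bounded below by a positive absolute constant. Passing to a dense set and using right continuity, we obtain

$$\operatorname{pr}\{X_s>\ell(s)\text{ for some }s\geqslant N\}\leqslant C\,E\{\Lambda(N-1,\infty)\}.$$

This tends to zero as $N\to\infty$.

Now assume that (A5) fails, and choose $L$ such that $\Lambda=\Lambda(N,L)$ has expectation one. We claim that, for $x\geqslant1$ and $u\in[N,L]$,

$$\int_N^LE[X_s^2\,\mathbb I\{X_s\geqslant x,\ X_s>\ell(s)\}\mid X_u=x]\,ds\leqslant C \tag{A6}$$

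with an absolute constant. Write $\delta=|s-u|$ and $X_s=\rho x+(1-\rho^2)^{1/2}Z$, with $Z$ standard normal. On $\{X_s\geqslant x\}$ we have $Z\geqslant\vartheta X_s$, where $\vartheta^2=\tanh(\delta/4)\geqslant\min(\delta,1)/5$. There are three contributions.

(i) For $\delta\leqslant1$ the integrand is at most $2E\{(x^2+Z^2)\mathbb I(Z\geqslant\vartheta x)\}\leqslant Cx^2e^{-\delta x^2/20}$. Its integral in $\delta$ is bounded uniformly in $x$.

(ii) For $\delta>1$ the event $\rho X_s^2>1$ contributes at most $5E\{Z^2\,\mathbb I(Z\geqslant5^{-1/2}e^{\delta/4})\}$, which is integrable in $\delta$.

(iii) For $\delta>1$, $y\geqslant x$ and $\rho y^2\leqslant1$, the ratio of the conditional to the unconditional density of $X_s$ at $y$ is at most $(1-\rho^2)^{-1/2}\exp\{\rho xy/(1-\rho^2)\}\leqslant C$. This part contributes at most $CE(\Lambda)=C$ in total.

Thus (A6) holds. Write $\Lambda^2$ as a double integral and condition at the time at which $X$ takes the smaller value. This gives $E(\Lambda^2)\leqslant2C$, whence $\operatorname{pr}(\Lambda>0)\geqslant1/(2C)$ for every large $N$. With positive probability, therefore, $W(v)>f(v)$ for arbitrarily large $v$. □

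*Proof of Proposition 3.* If $V$ is bounded, the martingale $M(t)-\xi_t$ is almost surely bounded. The mean then exists if and only if $r(0)<\infty$, and in that case (5) is automatic.

Suppose that $V(t)\to\infty$. As $V$ is continuous, $t(v)=\sup\{t:1+V(t)\leqslant v\}$ is right continuous and satisfies $1+V\{t(v)\}=v$ for $v\geqslant1$. When $r(0)<\infty$, put $f(v)=\log[r(0)/r\{t(v)\}]$. Then (5) coincides with (A5).

*Step 1: medians.* By (4), an increment of variance at most one has fourth central moment at most $C_0+3$. An increment of variance $s^2\geqslant1$ is a sum of $\lceil s^2\rceil$ independent increments of this kind. By the Berry–Esseen theorem, its standardised distribution function is within $C/s$ of the normal one. For large $s$ its medians are therefore within a constant of its expectation. For bounded $s$ the same follows from Chebyshev's inequality. Hence (1) gives

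$$m(t)\geqslant C^{-1}e^{M(t)}r(t). \tag{A7}$$

*Step 2: Gaussian approximation.* Skorokhod's theorem (Billingsley, 1995, Theorem 37.6) represents the law of a centred variable $Z$ of finite variance as that of a Brownian motion at a stopping time $\tau$, with $E(\tau)=E(Z^2)$ and $E(\tau^2)\leqslant4E(Z^4)$. Apply it successively to the increments between the times $t(n)$. On a suitable probability space,

$$M\{t(n)\}-\xi_{t(n)}=W(\tau_n),$$

where $\tau_1=0$ and the differences $\tau_{n+1}-\tau_n$ are independent, with mean one and bounded variances.

Kolmogorov's convergence criterion and Kronecker's lemma give $\tau_n-n=o(n^{11/20})$. Gaussian tail bounds show that the oscillation of $W$ over $\{v:|v-n|\leqslant n^{11/20}\}$ is $o(n^{3/10})$. Doob's inequality in $L^4$ and the Borel–Cantelli lemma give the same bound for the oscillation of $M-\xi$ over $[t(n),t(n+1)]$. Thus, almost surely,

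$$M(t)-\xi_t=W(v)+o(n^{3/10}), \tag{A8}$$

uniformly for $t\in[t(n),t(n+1)]$ and $v\in[n,n+1]$. Moreover, by the Cameron–Martin theorem, the processes $W(v)\pm\min(v,v^{2/5})$ have laws equivalent to that of $W$ on the whole half-line.

*Step 3: conclusion.* If the mean exists, Proposition 1 and (A7) show that $r(0)<\infty$ and $r(t)e^{M(t)-\xi_t}\to0$. By (A8), almost surely $W(v)-v^{2/5}\leqslant f(v)$ eventually. Equivalence of the laws and Lemma A1 give (A5).

Conversely, let $r(0)<\infty$ and let (A5) hold. By Lemma A1 and equivalence of the laws, almost surely $W(v)+v^{2/5}\leqslant f(v)$ eventually. By (A8), for large $n$,

$$\int_{t(n)}^{t(n+1)}S(t)\,dt\leqslant r\{t(n)\}\exp\{f(n)-n^{2/5}/2\}=r(0)\exp(-n^{2/5}/2).$$

These bounds are summable. □

*Proof of Proposition 4.* By monotone convergence we may restrict all time integrals, including those defining $I$ and $a_n$, to a bounded interval $[0,L]$. Only finitely many $a_n$ are then nonzero. All constants below depend only on $p$.

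Write $K=K_p$, $\|Z\|_q=\{E(Z^q)\}^{1/q}$ and $c(t)=\|S(t)\|_p$. With $s_n=\inf\{t:K(t)\geqslant n\}$ we have $B_n=[s_n,s_{n+1})$. For $t\leqslant u$ put

$$Z_{t,u}=\frac{S(u)/c(u)}{S(t)/c(t)}.$$

Then $Z_{t,u}=Z_{t,s}Z_{s,u}$ with independent factors when $t\leqslant s\leqslant u$, and

$$\|Z_{t,u}\|_p=1,\qquad\|Z_{t,u}\|_{p/2}=e^{-\{K(u)-K(t)\}/p}.$$

Let $q=\max(p/2,p-1)$ and $\kappa=1/q-1/p>0$. The function $b\mapsto\log\|Z_{t,u}\|_b$ is nondecreasing, and it is convex as a function of $1/b$. Therefore

$$\|Z_{t,u}\|_q\leqslant e^{-\kappa\{K(u)-K(t)\}},\qquad\text{and, if }p\geqslant1,\qquad E(Z_{t,u})\geqslant e^{-\{K(u)-K(t)\}}. \tag{A9}$$

For $t\in B_n$, the process $u\mapsto Z_{t,u}^{p/2}e^{\{K(u)-K(t)\}/2}$ is a martingale whose second moment is at most $e$ on $B_n$. As in the martingale proof of Kakutani's theorem, Doob's inequality gives

$$E\Big(\sup_{u\in B_n,\,u\geqslant t}Z_{t,u}^p\Big)\leqslant4e. \tag{A10}$$

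For a nonempty block, $\int_{B_n}S(u)\,du=Z_{0,s_n}\int_{B_n}Z_{s_n,u}c(u)\,du$. Hence (A10) gives $E\{(\int_{B_n}S)^p\}\leqslant4ea_n^p$. For $p\geqslant1$, Jensen's inequality and (A9) give $E\{(\int_{B_n}S)^p\}\geqslant e^{-p}a_n^p$. Subadditivity of $x^p$ now proves the upper bound in (6) for $p\leqslant1$, and superadditivity proves the lower bound for $p\geqslant1$.

For the other two bounds let $R_t=\int_t^LZ_{t,u}c(u)\,du$, which is independent of $S(t)$. Taking expectations in the identity $I^p=p\int_0^LS(t)\{\int_t^LS(u)\,du\}^{p-1}dt$, we obtain

$$E(I^p)=p\int_0^Lc(t)\,E(R_t^{p-1})\,dt. \tag{A11}$$

Let $t\in B_n$. For a nonempty $B_k$ with $k\geqslant n$, put $s=\max(t,s_k)$. The contribution of $B_k$ to $R_t$ is at most $a_kZ_{t,s}\sup Z_{s,u}$, the supremum being over $u\in B_k$ with $u\geqslant s$. By (A9) and (A10), its $q$-norm is at most $Ce^{-\kappa(k-n)}a_k$. With $\rho=\min(q,1)$, the functional $\|\cdot\|_q^\rho$ is subadditive, so

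$$\|R_t\|_q\leqslant Cb_n\quad(t\in B_n),\qquad b_n=\Big\{\sum_{k\geqslant n}e^{-\rho\kappa(k-n)}a_k^\rho\Big\}^{1/\rho}.$$

Clearly $a_n\leqslant b_n$. Since $p/\rho>1$, Young's convolution inequality gives $\sum b_n^p\leqslant C\sum a_n^p$.

If $p>1$, then $0<p-1\leqslant q$, so $E(R_t^{p-1})\leqslant\|R_t\|_q^{p-1}$. By (A11),

$$E(I^p)\leqslant C\sum a_nb_n^{p-1}\leqslant C\sum a_n^p.$$

If $p<1$, Jensen's inequality gives $E(R_t^{p-1})\geqslant\|R_t\|_q^{p-1}$. Hence $\sum a_nb_n^{p-1}\leqslant CE(I^p)$, the sum being over the indices with $a_n>0$. By Hölder's inequality,

$$\sum a_n^p\leqslant\Big(\sum a_nb_n^{p-1}\Big)^p\Big(\sum b_n^p\Big)^{1-p}\leqslant C\{E(I^p)\}^p\Big(\sum a_n^p\Big)^{1-p}.$$

This is the remaining lower bound. □

*Proof of Corollary 1.* For a parameterised process, $K_p=\{2\psi(p/2)-\psi(p)\}\gamma$ with a positive coefficient, so the hypothesis holds.

In general, let $s_n$ be as above and $\delta_n=s_{n+1}-s_n$. On $B_n$, the function $e^{-\Psi_t(p)}$ is within constant factors of $e^{-\theta n}$. The series in (6) is therefore comparable to $\sum e^{-\theta n}\delta_n^p$, and the integral in (7) is comparable to

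$$\sum_n e^{-\theta n}(s_{n+1}^p-s_n^p)=(1-e^{-\theta})\sum_n e^{-\theta n}s_{n+1}^p.$$

Since $s_{n+1}=\sum_{k\leqslant n}\delta_k\leqslant C\max_{k\leqslant n}e^{\theta(n-k)/(2p)}\delta_k$, we have

$$\delta_n^p\leqslant s_{n+1}^p\leqslant C\sum_{k\leqslant n}e^{\theta(n-k)/2}\delta_k^p.$$

Multiplying by $e^{-\theta n}$ and summing shows that the two series converge or diverge together. □
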